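\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathsf{op}}}
\newcommand{\tvnorm}[1]{\lVert #1\rVert_{\mathsf{TV}}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Learning with little mixing: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

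\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bound of Ziemann and Tu for least squares with dependent covariates. The original argument rests on a concentration inequality of Samson, which is proved with couplings and transport-entropy inequalities. We replace it with a supermartingale whose analysis uses only the tower property and $1+x\le e^x$. The hypotheses are unchanged and the conclusion is stronger. The leading constant drops from $8$ to $16/3$, and the operator norm of the dependency matrix is replaced by the largest Euclidean norm of its rows. For geometrically mixing covariates, the dependence penalty thereby becomes linear in the mixing time instead of quadratic.
\end{abstract}

\section{Introduction}

Suppose that we observe a single trajectory of the model
\begin{align}
\label{eq:model}
    Y_t=f_\star(X_t)+W_t,\qquad t=0,\dots,T-1,
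\end{align}
and fit $f_\star$ by least squares over a class $\scrF$ that contains it. \citet[Theorem 4.1]{zt22} bound the excess risk of this estimator by an offset complexity, a squared localization radius, and an exponentially small remainder. Mixing coefficients appear in the remainder alone. For many classes, dependence therefore delays the onset of the iid rate without changing that rate.

The difficult step is to show that a sum of non-negative dependent variables is rarely much smaller than its mean. Ziemann and Tu obtain this as a byproduct of the Talagrand-type inequality of \citet[Theorem 2]{samson00}. Written out in full, their proof thus includes a coupling of two trajectory laws, a transport-entropy inequality for that coupling, and a duality argument leading back to Laplace transforms. We show that all three can be avoided.

\paragraph{Contributions}
Let $\Gamma$ be the dependency matrix of the covariates and let $\tau$ be the largest squared Euclidean norm of a row of $\Gamma$, so that $\tau\le\opnorm{\Gamma}^2$. Our proof rests on the following fact: if $0\le g\le 1/\tau$, then
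\begin{align}
\label{eq:brief}
    \E\exp\left(-\sum_{t=0}^{T-1}g(X_t)\right)\le\exp\left(-\frac12\sum_{t=0}^{T-1}\E g(X_t)\right).
\end{align}
We prove \eqref{eq:brief} by conditioning on the past one step at a time, as one would for independent variables. Applying it once for each point of a net gives Theorem~\ref{thm:main}, which implies the theorem of Ziemann and Tu with its stated constants. The complete proof is in Appendix~\ref{app:proof} and invokes no result from the literature.

\section{Related work}

\paragraph{Least squares with dependent data}
We keep the outline of \citet{zt22}: prove a lower isometry on a net of a sphere, extend it by rescaling, and conclude with a basic inequality. That outline draws on the one-sided method of \citet{mendelson14} and the offset complexity of \citet{liang15}. Truncation under a fourth moment condition is also standard \citep[Theorem 14.12]{wainwright19}, as is the first-order optimality condition that we use for the basic inequality.

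Elementary versions of the argument are known when the data split into independent blocks or trajectories; see \citet[Section 7]{tutorial23} and \citet[Appendix A.1]{lee24}. \citet{sharp24} combine truncation, blocking and generic chaining to treat stationary $\beta$-mixing data and weakly sub-Gaussian classes. These results have different hypotheses. We know of no earlier proof of the general theorem that avoids Samson's inequality.

\paragraph{Exponential inequalities under mixing}
Correcting a dependent sum by the conditional expectation of its future terms is the method of \citet{gordin69}, used by \citet{glynn02} to prove a Hoeffding inequality for Markov chains. We insert the correction to first order, in the spirit of the perturbed test functions of \citet{kushner84}. Row sums of mixing coefficients, like $\tau$, govern the Hoeffding-type bounds of \citet{rio00} and \citet{kr08}. For summands in $[0,1]$ with average mean $\mu$, such bounds control a deviation of order $T\mu$ with an exponent of order $T\mu^2/\tau^2$. The theorem requires an exponent linear in $\mu$, and \eqref{eq:brief} gives order $T\mu/\tau$. For Markov chains, bounds linear in $\mu$ follow from \citet{chung12} and \citet{paulin15}, and \citet{huang24} give an elementary proof of a Bernstein-type inequality. Here the covariates need be neither Markov nor stationary.

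\section{Problem formulation}

We work in the setting of \citet{zt22}. In \eqref{eq:model}, the covariates take values in $\sfX\subset\R^{d_{\mathsf X}}$ and have joint law $\sfP_X$. The class $\scrF$ consists of maps from $\sfX$ to $\R^{d_{\mathsf Y}}$ and contains $f_\star$. The noise $\{W_t\}$ is a square integrable martingale difference sequence for a filtration in which $\{X_t\}$ is predictable. This last assumption is needed to estimate the offset complexity in applications, but our proof does not use it. The least-squares estimator is any
\[
    \widehat f\in\operatorname*{argmin}_{f\in\scrF}\ \frac1T\sum_{t=0}^{T-1}\norm{Y_t-f(X_t)}_2^2 .
\]
As usual, its existence and the measurability of the quantities below are taken for granted.

We write $\norm{f}_\infty\triangleq\sup_{x\in\sfX}\norm{f(x)}_2$ and
\begin{gather*}
    \norm{f}_{L^p}^p\triangleq\frac1T\sum_{t=0}^{T-1}\E\norm{f(X_t)}_2^p,\qquad
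    \norm{f}_T^2\triangleq\frac1T\sum_{t=0}^{T-1}\norm{f(X_t)}_2^2,\\
    \langle W,f\rangle_T\triangleq\frac1T\sum_{t=0}^{T-1}\langle W_t,f(X_t)\rangle .
\end{gather*}
For a random function, the $L^p$ norm is computed with the function held fixed.

Put $\scrF_\star\triangleq\{f-f_\star: f\in\scrF\}$. This class is \emph{$B$-bounded} if $\norm{f}_\infty\le B$ for all its members, and \emph{star-shaped} if it is closed under multiplication by scalars in $[0,1]$. Its sphere of radius $r$ is $\partial B(r)\triangleq\{f\in\scrF_\star:\norm{f}_{L^2}=r\}$. As in \citet[Appendix A.2]{zt22}, an \emph{$\varepsilon$-net} of $\partial B(r)$ is a subset of $\partial B(r)$ that comes within $\varepsilon$ of every point of $\partial B(r)$ in $\norm{\cdot}_\infty$. We may take nets to be finite, since otherwise the bounds below are vacuous.

\section{Results}

We recall three definitions from \citet{zt22} and then state the theorem.

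\subsection{Moments, dependence and complexity}

\begin{definition}[Trajectory hypercontractivity]
Let $C>0$ and $\alpha\in[1,2]$. A pair $(\mathscr G,\sfP_X)$ is \emph{trajectory $(C,\alpha)$-hypercontractive} if $\norm{f}_{L^4}^4\le C\norm{f}_{L^2}^{2\alpha}$ for every $f\in\mathscr G$.
\end{definition}

\begin{definition}[Dependency matrix]
\label{def:dep}
Let $\calX_i\triangleq\sigma(X_0,\dots,X_i)$. The \emph{dependency matrix} $\Gamma=(\Gamma_{ij})_{i,j=0}^{T-1}$ is upper triangular with unit diagonal, and its entries for $i<j$ are
\[
    \Gamma_{ij}\triangleq\sqrt{2\sup_{A\in\calX_i,\ \Pr(A)>0}\tvnorm{\sfP_{X_{j:T-1}}(\cdot\mid A)-\sfP_{X_{j:T-1}}}}\ ,
\]
where $\tvnorm{\mu-\nu}\triangleq\sup_D|\mu(D)-\nu(D)|$.
\end{definition}

\begin{definition}[Martingale offset complexity]
The \emph{martingale offset complexity} of $\scrF_\star$ is
\[
    \sfM_T(\scrF_\star)\triangleq\sup_{f\in\scrF_\star}\left\{4\langle W,f\rangle_T-\norm{f}_T^2\right\}.
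\]
\end{definition}

We measure dependence by
\begin{align}
\label{eq:tau}
    \tau\triangleq\max_{i}\sum_{j}\Gamma_{ij}^2=\max_i\norm{\Gamma^{\mathsf T}e_i}_2^2,
    \qquad\text{so that}\qquad 1\le\tau\le\opnorm{\Gamma}^2 .
\end{align}

\subsection{The excess risk bound}

\begin{theorem}
\label{thm:main}
Let $0<r\le B$, $C>0$ and $\alpha\in[1,2]$. Assume that $\scrF_\star$ is star-shaped and $B$-bounded, and that $\partial B(r)$ has an $r/\sqrt8$-net $\scrF_r$ for which $(\scrF_r,\sfP_X)$ is trajectory $(C,\alpha)$-hypercontractive. Then
\begin{align}
\label{eq:main}
    \E\norm{\widehat f-f_\star}_{L^2}^2\le\frac{16}{3}\,\E\sfM_T(\scrF_\star)+r^2+B^2|\scrF_r|\exp\left(-\frac{Tr^{4-2\alpha}}{8C\tau}\right).
\end{align}
\end{theorem}

The radius is fixed, so $C=C(r)$ may depend on it. Theorem 4.1 of \citet{zt22} is the same statement with $8$ in place of $16/3$ and $\opnorm{\Gamma}^2$ in place of $\tau$. It follows from \eqref{eq:main} and \eqref{eq:tau}, because $0\in\scrF_\star$ ensures that $\sfM_T(\scrF_\star)\ge0$.

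\section{Proof techniques}

The proof has two intermediate steps, which we state and motivate here.

\paragraph{The lower tail}
The first step is \eqref{eq:brief}, in rescaled form. It is the only place where dependence has to be dealt with.

\begin{proposition}
\label{prop:laplace}
Let $K>0$, let $g:\sfX\to[0,K]$ be measurable, and put $S\triangleq\frac{1}{K\tau}\sum_{t=0}^{T-1}g(X_t)$. Then
\[
    \E e^{-S}\le e^{-\E S/2}.
\]
\end{proposition}

Let $V_t$ be the conditional expectation, at time $t$, of the part of $S$ still to come. The normalization confines $V_t$ to a deterministic interval of length less than one. The usual martingale method places $V_t$ in the exponent and must then control its conditional fluctuations. We instead multiply the running exponential by the weight $2-(V_t-\essinf V_t)$, which stays in $[1,2]$. The weight is affine in $V_t$, so the tower property handles it exactly and no variance term arises.

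\paragraph{Lower isometry}
The second step compares empirical and population norms outside a small ball.

\begin{theorem}
\label{thm:iso}
Under the hypotheses of Theorem~\ref{thm:main}, there is an event $\mathcal E$ with
\[
    \Pr(\mathcal E)\le|\scrF_r|\exp\left(-\frac{Tr^{4-2\alpha}}{8C\tau}\right)
\]
outside of which every $f\in\scrF_\star$ satisfies $\norm{f}_{L^2}^2\le\max\{r^2,\,16\norm{f}_T^2\}$.
\end{theorem}

For each point $h$ of the net, we write down one bounded function $g$ that lies below $\norm{f(\cdot)}_2^2$ for all $f$ near $h$. Hypercontractivity shows that $g$ has average mean at least $r^2/4$, and Proposition~\ref{prop:laplace} then applies.

The analogous step in \citet[Theorem 5.2]{zt22} has the factor $8$ where we have $16$. We more than recover the difference in the basic inequality, where star-shapedness gains a factor of $3$. If $\scrF_\star$ is not star-shaped, one may impose the hypotheses on its star-hull and use the ordinary basic inequality $\norm{\widehat f-f_\star}_T^2\le\sfM_T(\scrF_\star)$. In that variant our leading constant is $16$, against their $8$.

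\section{Examples of the dependence parameter}

This section compares $\tau$ with $\opnorm{\Gamma}^2$ and is not needed for the proof.

\paragraph{Geometric and polynomial mixing}
If $\Gamma_{ij}^2\le2\rho^{j-i}$ for $i<j$, with $\rho\in(0,1)$, then $\tau\le(1+\rho)/(1-\rho)$. The corresponding bound on $\opnorm{\Gamma}^2$ is of order $(1-\rho)^{-2}$. If instead $\Gamma_{ij}^2\asymp(j-i)^{-b}$ with $b\in(0,1)$, then $\tau\asymp T^{1-b}$, while testing on the all-ones vector gives $\opnorm{\Gamma}^2\gtrsim T^{2-b}$. In this case $T/\tau$ diverges although $T/\opnorm{\Gamma}^2$ tends to zero.

\paragraph{Repeated samples}
The familiar example of repeated observations shows that the power of $\tau$ in Theorem~\ref{thm:iso} cannot be lowered. Let $C\ge2$ and let $k$ divide $T$. Draw $T/k$ independent Bernoulli$(1/C)$ variables and repeat each one $k$ times. For $i<j$, we have $\Gamma_{ij}^2=2(1-1/C)$ within a block and $\Gamma_{ij}=0$ across blocks. Hence $k\le\tau\le2k$, whereas $\opnorm{\Gamma}^2\ge k^2/4$.

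On $\sfX=\{0,1\}$, take $\scrF_\star=\{x\mapsto\theta x:0\le\theta\le B\}$ and $r<B/\sqrt C$. The sphere $\partial B(r)$ is a single $(C,2)$-hypercontractive function. Lower isometry fails whenever all covariates vanish, which has probability
\[
    (1-1/C)^{T/k}\ge\exp\left(-\frac{2T}{Ck}\right)\ge\exp\left(-\frac{4T}{C\tau}\right).
\]
This matches Theorem~\ref{thm:iso} up to the numerical constant in the exponent.

\section{Conclusion}

The theorem of Ziemann and Tu follows from one supermartingale, a truncation and a union bound. Mixing is used only to bound the range of the expected future sum $V_t$. It would be useful to know whether a Lyapunov drift condition can replace this range bound, since that might allow unbounded dynamical systems to be treated without truncating the process.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:laplace}}

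Write $\xi_t\triangleq g(X_t)/(K\tau)\in[0,1/\tau]$, and let $\calX_{-1}$ be the trivial $\sigma$-algebra. For $-1\le t\le T-1$, define
\[
    V_t\triangleq\sum_{s=t+1}^{T-1}\E[\xi_s\mid\calX_t],\qquad
    a_t\triangleq\essinf V_t,\qquad
    w_t\triangleq2-(V_t-a_t).
\]
The $a_t$ are deterministic numbers. Since $V_{-1}=\E S$ and $V_{T-1}=0$ are constant, $w_{-1}=w_{T-1}=2$. Relations between random variables below hold almost surely.

Fix $0\le t\le T-1$. By Definition~\ref{def:dep}, $|\E[\xi_s\mid A]-\E\xi_s|\le\Gamma_{ts}^2/(2\tau)$ for every $s>t$ and every $A\in\calX_t$ of positive probability. As $A$ is arbitrary, the same bound holds for $|\E[\xi_s\mid\calX_t]-\E\xi_s|$. Thus $V_t$ lies in a deterministic interval of length $\sum_{s>t}\Gamma_{ts}^2/\tau\le1-1/\tau$, and so
\begin{align}
\label{eq:weight}
    1+\xi_t\le w_t\le2 .
\end{align}
The tower property gives $V_{t-1}=\E[\xi_t+V_t\mid\calX_{t-1}]\ge a_t$, whence $c_t\triangleq a_{t-1}-a_t\ge0$. Now
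\begin{align*}
    \E[e^{-\xi_t}w_t\mid\calX_{t-1}]
    &\le\E[w_t/(1+\xi_t)\mid\calX_{t-1}] &&(1+x\le e^x)\\
    &\le\E[w_t-\xi_t\mid\calX_{t-1}] &&(\text{lower bound in \eqref{eq:weight}})\\
    &=w_{t-1}-c_t &&(\text{tower property})\\
    &\le(1-c_t/2)\,w_{t-1} &&(w_{t-1}\le2,\ c_t\ge0)\\
    &\le e^{-c_t/2}\,w_{t-1}. &&(1+x\le e^x,\ w_{t-1}\ge0)
\end{align*}
Multiply by $\exp(-\sum_{s<t}\xi_s-a_t/2)$. The result says that $w_t\exp(-\sum_{s\le t}\xi_s-a_t/2)$ is a supermartingale. It equals $2e^{-\E S/2}$ at $t=-1$ and $2e^{-S}$ at $t=T-1$, and comparing expectations proves the claim.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:iso}}

Set
\[
    K\triangleq\frac{Cr^{2\alpha-2}}{2},\qquad
    m\triangleq\frac{Tr^2}{16K\tau}=\frac{Tr^{4-2\alpha}}{8C\tau}.
\]
For $h\in\scrF_r$, define
\[
    g_h(x)\triangleq\max\left\{0,\ \frac{\norm{h(x)}_2^2}{2}-\frac{\norm{h(x)}_2^4}{16K}-\frac{r^2}{8}\right\},\qquad
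    S_h\triangleq\frac1{K\tau}\sum_{t=0}^{T-1}g_h(X_t).
\]
We have $0\le g_h\le K$, because $y/2-y^2/(16K)\le K$ for all real $y$. Since $\norm{h}_{L^2}=r$ and $\norm{h}_{L^4}^4\le Cr^{2\alpha}=2Kr^2$,
\[
    \E S_h\ge\frac{T}{K\tau}\left(\frac{r^2}{2}-\frac{r^2}{8}-\frac{r^2}{8}\right)=4m .
\]
Markov's inequality and Proposition~\ref{prop:laplace} give $\Pr(S_h\le m)\le e^m\,\E e^{-S_h}\le e^{-m}$. Hence the event $\mathcal E\triangleq\bigcup_{h\in\scrF_r}\{S_h\le m\}$ has probability at most $|\scrF_r|e^{-m}$.

Given $f\in\partial B(r)$, choose $h\in\scrF_r$ with $\norm{f-h}_\infty\le r/\sqrt8$. For every $x$ we have $\norm{h(x)}_2^2\le2\norm{f(x)}_2^2+r^2/4$, and therefore $g_h(x)\le\norm{f(x)}_2^2$. Outside $\mathcal E$, it follows that
\[
    \norm{f}_T^2\ge\frac{K\tau}{T}S_h>\frac{K\tau m}{T}=\frac{r^2}{16}=\frac{\norm{f}_{L^2}^2}{16}.
\]
If $f\in\scrF_\star$ has $\norm{f}_{L^2}>r$, then $rf/\norm{f}_{L^2}\in\partial B(r)$ by star-shapedness, so $\norm{f}_{L^2}^2\le16\norm{f}_T^2$ by homogeneity. Every other $f\in\scrF_\star$ has $\norm{f}_{L^2}^2\le r^2$.
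\hfill$\blacksquare$

\subsection{Finishing the proof of Theorem~\ref{thm:main}}

Let $\Delta\triangleq\widehat f-f_\star$. By star-shapedness, $f_\star+\gamma\Delta\in\scrF$ for all $\gamma\in[0,1]$. The quadratic $\gamma\mapsto\frac1T\sum_t\norm{W_t-\gamma\Delta(X_t)}_2^2$ is therefore minimized over $[0,1]$ at $\gamma=1$. Its derivative there is non-positive, which means that $\langle W,\Delta\rangle_T\ge\norm{\Delta}_T^2$. Consequently,
\[
    \sfM_T(\scrF_\star)\ge4\langle W,\Delta\rangle_T-\norm{\Delta}_T^2\ge3\norm{\Delta}_T^2 .
\]
Using Theorem~\ref{thm:iso} outside $\mathcal E$ and $B$-boundedness on $\mathcal E$, we obtain
\[
    \norm{\Delta}_{L^2}^2\le16\norm{\Delta}_T^2+r^2+B^2\mathbf 1_{\mathcal E}\le\frac{16}{3}\,\sfM_T(\scrF_\star)+r^2+B^2\mathbf 1_{\mathcal E}.
\]
Taking expectations gives \eqref{eq:main}.
\hfill$\blacksquare$

\end{document}
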